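\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\bulk}{bulk}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Greedy Algorithm for Min-Sum Clustering (with Outliers)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the bicriteria approximation theorem of
Banerjee, Ostrovsky, and Rabani for min-sum $k$-clustering. Given $n$ points, a
target $n'\le n$, and $\eps\in(0,1)$, a greedy algorithm places between
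$(1-\eps)n'$ and $n'$ points in $k$ clusters, and pays $O(1/\eps^2)$ times the
least cost of placing $n'$ points in $k$ clusters. The original guarantee was
$O(1/\eps^3)$. The algorithm runs in polynomial time for any number of clusters and
in any dimension, and one proof serves for both squared Euclidean distances and
metrics. That proof consists of Markov's inequality and a single exchange argument.
\end{abstract}

\section{Introduction}

In min-sum $k$-clustering, $n$ points are to be divided into $k$ clusters, and each
pair of points that share a cluster is charged the distance between them. The
distance is either the squared Euclidean distance in $\RR^d$ (the $\ell_2^2$ case)
or an explicitly given metric (the metric case). Neither $k$ nor $d$ is fixed. In
the version with outliers, only $n'\le n$ of the points have to be clustered.
Banerjee, Ostrovsky, and Rabani~\cite{BOR21} showed that in both cases one can
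cluster between $(1-\eps)n'$ and $n'$ points at $O(1/\eps^3)$ times the optimal cost
for $n'$ points. Their time bound is $\poly(n,\log(1/\eps),\log\Delta)$, where
$\Delta$ is the aspect ratio of the distances. We give a much simpler proof of this
theorem. As a by-product, the factor drops to $O(1/\eps^2)$, and the number of
arithmetic operations is bounded by a polynomial in $n$ alone.

Much less is known if no extra points may be dropped. The problem is APX-hard in the
metric case~\cite{GI03} and in the $\ell_2^2$ case~\cite{KLRSZ24}. There are
approximation schemes for fixed $k$~\cite{FKKR03,KLRSZ24,KLRSZ26}. For general $k$
and general metrics, the best known factor is $O(\log n)$~\cite{BFSS19}, and a
constant factor is attainable by opening more than $k$ clusters~\cite{BCR01}.
See~\cite{DK26,KLRSZ26} for recent accounts of the area.

To our knowledge, the only earlier proof of the theorem is the one in~\cite{BOR21}.
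It follows the lagrangian method of~\cite{JV01}. It performs dual ascent on a linear
program of exponential size, prunes the tight clusters using a conflict graph, and
regroups the points by scales of cardinality. It then searches for a Lagrange
multiplier and rounds a bipoint solution. Small values of $k$ are passed to a
separate approximation scheme. None of these steps is needed here.

Instead, we control one number for each cluster, namely its cardinality times its
diameter. We call this number the {\em bulk} of the cluster. Let $\opt$ be the optimal
cost. By Markov's inequality, after deleting a few points, every optimal cluster has
bulk at most some $t=O(\opt/(\eps n'))$. Conversely, a cluster costs at most its
bulk per point. So it is enough to cover nearly as many points as $k$ sets of bulk
$t$ can cover, using $k$ sets of bulk $O(t/\eps)$. We do this greedily. We find the
most populous ball whose cardinality times radius is at most $t$, enlarge it as long
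as this product stays within $O(t/\eps)$, make it a cluster, and repeat. In the
analysis, each new cluster eliminates one optimal cluster. If the small ball meets no
optimal cluster, then its points make up for the loss of any one of them. If it meets
an optimal cluster, then that cluster either lies inside the enlarged ball, or has a
large diameter. In the latter case, the bound on its bulk forces it to have so few
points that we can give them up.

The ingredients have clear precedents. Choosing a center by a small ball and removing
a larger ball is the algorithm of Charikar, Khuller, Mount, and
Narasimhan~\cite{CKMN01} for $k$-center with outliers, and our exchange argument
adapts their analysis, including its split according to whether the small ball meets
an optimal cluster. Balls whose radius is traded against their population go back to
Mettu and Plaxton~\cite{MP03}. The use of Markov's inequality is a form of
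filtering~\cite{LV92}. For min-sum clustering of stable instances, it was used
in~\cite{BBG09,VBRTX11} to obtain cluster cores of diameter inversely proportional to
the cluster size, and~\cite{VBRTX11} also grows balls until cardinality times radius
passes a threshold. What we add is the observation that with such balls, the argument
of~\cite{CKMN01} works on every instance and across all cluster sizes at once, at the
price of an $\eps$ fraction of the points.

Section~\ref{sec: def} relates cost to bulk and defines the balls.
Section~\ref{sec: alg} gives the algorithm and states the main result,
Theorem~\ref{thm: main}. Section~\ref{sec: proof} contains the analysis. The proofs
rely on none of the results cited above.

\section{Definitions and Preliminary Claims}\label{sec: def}

The input consists of a set $X$ of $n$ points, positive integers $k$ and $n'\le n$,
and $\eps\in(0,1)$. We write $\dist(x,y)$ for $\|x-y\|_2^2$ in the $\ell_2^2$ case,
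and for the given metric in the metric case. In both cases $\dist$ is symmetric and
non-negative, $\dist(x,x)=0$, and
\begin{equation}\label{eq: triangle}
\dist(x,y)\le 2\dist(x,z)+2\dist(z,y)\qquad\hbox{for all } x,y,z\in X.
\end{equation}
(In the $\ell_2^2$ case, use $(a+b)^2\le 2a^2+2b^2$.) We need no other property of
$\dist$. For $Y\subseteq X$, put
$$
\cost(Y)=\frac12\sum_{x,y\in Y}\dist(x,y)
\qquad\hbox{and}\qquad
\bulk(Y)=|Y|\cdot\max_{x,y\in Y}\dist(x,y),
$$
with $\bulk(\emptyset)=0$. Deleting points from $Y$ cannot increase its bulk, and
\begin{equation}\label{eq: cost}
\cost(Y)\le\frac12\cdot|Y|\cdot\bulk(Y).
\end{equation}
A {\em $k$-clustering} is a list of $k$ disjoint, possibly empty, subsets of $X$. It
{\em covers} the points in their union, and its cost is the sum of their costs. Let
$\opt=\opt(X,n',k)$ be the least cost of a $k$-clustering that covers at least $n'$
points.

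\begin{lemma}\label{lm: markov}
There is a $k$-clustering that covers at least $(1-\frac{\eps}{2})n'$ points, in which
every cluster has bulk at most $\frac{16\opt}{\eps n'}$.
\end{lemma}

\begin{proof}
Fix an optimal solution. For a point $x$ in one of its clusters $Y$, let
$f(x)=\sum_{z\in Y}\dist(x,z)$. These values add up to $2\opt$, so at most
$\frac{\eps}{2}n'$ of them exceed $\frac{4\opt}{\eps n'}$ (none do if $\opt=0$).
Delete the corresponding points. If $x,y\in Y$ both survive, then
summing~\eqref{eq: triangle} over all $z$ in the original cluster $Y$ gives
$|Y|\cdot\dist(x,y)\le 2f(x)+2f(y)\le\frac{16\opt}{\eps n'}$.
\end{proof}

Next we define the balls. Given $c\in R\subseteq X$, list $R$ as
$x_1=c,x_2,\dots,x_{|R|}$ by non-decreasing distance from $c$, breaking the remaining
ties by a fixed order on $X$. For a {\em budget} $t\ge0$, let
$$
B_R(c,t)=\{x_i:\ i\cdot\dist(c,x_i)\le t\}.
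$$
This set contains $c$, and it can only grow when $t$ grows.

\begin{proposition}\label{pr: balls}
The ball $B=B_R(c,t)$ has the following properties.
\begin{enumerate}
\item If $x\in B$, then $\dist(c,x)\le\frac{t}{|B|}$.
\item If $x\in R\setminus B$, then $\dist(c,x)>\frac{t}{2|B|}$.
\item If $c\in Y\subseteq R$ and $\bulk(Y)\le t$, then $|Y|\le|B|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sequence $i\cdot\dist(c,x_i)$ is non-decreasing, so $B=\{x_1,\dots,x_m\}$ for some
$m\ge1$. If $x\in B$, then $\dist(c,x)\le\dist(c,x_m)\le\frac tm$. If
$x\in R\setminus B$, then
$\dist(c,x)\ge\dist(c,x_{m+1})>\frac{t}{m+1}\ge\frac{t}{2m}$. In the third assertion,
$Y$ supplies $j=|Y|$ points of $R$ within distance $\frac tj$ of $c$. Hence
$\dist(c,x_j)\le\frac tj$, which means that $j\le m$.
\end{proof}

\section{The Algorithm}\label{sec: alg}

The algorithm has two procedures (see Algorithm~\ref{fig: alg} on
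page~\pageref{fig: alg}). Procedure {\sc Greedy} receives a budget $t\ge 0$ and
maintains the set $R$ of uncovered points, initially $X$. In each round it picks
$c\in R$ that maximizes $|B_R(c,t)|$, opens the cluster $G=B_R(c,16t/\eps)$, and
removes $G$ from $R$. It stops after $k$ rounds, or earlier if $R$ becomes empty, in
which case the remaining clusters are empty.

Procedure {\sc GreedyMinSum} tries the budgets in
$$
T=\{j\cdot\dist(x,y):\ j\in\{1,\dots,n\},\ x,y\in X\}.
$$
Note that $T$ contains the bulk of every subset of $X$. The procedure takes the least
$t\in T$ for which {\sc Greedy} covers at least $(1-\eps)n'$ points. If more than $n'$
points are covered, it deletes arbitrary points from the clusters until $n'$ are left.
It outputs the resulting clustering.\footnote{If $k\le n'$, all $k$ clusters can be
made non-empty without affecting the guarantees. If at least $k$ points are covered,
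split clusters, which never raises the cost. Otherwise, output any $k$ singletons.}

\begin{theorem}\label{thm: main}
In both the $\ell_2^2$ case and the metric case, {\sc GreedyMinSum}$(X,k,n',\eps)$
returns a $k$-clustering that covers between $(1-\eps)n'$ and $n'$ points and costs at
most $\frac{512}{\eps^2}\cdot\opt(X,n',k)$. Given the pairwise distances, it performs
$\poly(n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
The claims about the output are proved in Corollary~\ref{cor: output}. As for the time,
there are at most $n^3$ budgets, each budget takes at most $n$ rounds, and each round
computes at most $n+1$ balls by sorting.
\end{proof}

The numbers involved stay short. Each of them is a counter, a member of $T$, or a member
of $T$ multiplied by $16/\eps$. Thus Theorem~\ref{thm: main} implies the main results
of~\cite{BOR21} (Theorems 8 and 9 in the arXiv version), including the time bound.

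\section{Proofs}\label{sec: proof}

We first state what {\sc Greedy} achieves for a single budget, and deduce the
approximation guarantee from it.

\begin{theorem}\label{thm: greedy}
For every $t\ge0$, the output of {\sc Greedy}$(X,k,t,\eps)$ has the following properties.
\begin{enumerate}
\item Every cluster has bulk at most $64t/\eps$.
\item If $P\subseteq X$ is a union of $k$ sets of bulk at most $t$, then the output
      covers at least $|P|/(1+\frac{\eps}{2})$ points of $X$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor: output}
Procedure {\sc GreedyMinSum} finds a budget $t\le\frac{16\opt}{\eps n'}$. Its output
covers between $(1-\eps)n'$ and $n'$ points, and costs at most
$\frac{512}{\eps^2}\cdot\opt$.
\end{corollary}

\begin{proof}
Let $t^*\in T$ be the largest bulk of a cluster given by Lemma~\ref{lm: markov}. By
Theorem~\ref{thm: greedy}, with budget $t^*$ procedure {\sc Greedy} covers at least
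$\frac{1-\eps/2}{1+\eps/2}\cdot n'\ge(1-\eps)n'$ points. So the search succeeds at some
$t\le t^*\le\frac{16\opt}{\eps n'}$, and after the final deletions the number of covered
points is in the required range. The clusters still have bulk at most $64t/\eps$.
By~\eqref{eq: cost}, their total cost is at most
$\frac12\cdot n'\cdot\frac{64t}{\eps}\le\frac{512}{\eps^2}\cdot\opt$.
\end{proof}

It remains to prove Theorem~\ref{thm: greedy}. The next lemma is the exchange argument
for one round.

\begin{lemma}\label{lm: exchange}
Suppose that a round of {\sc Greedy} starts with the set $R$ and opens the cluster $G$.
Let $Y_1,\dots,Y_j\subseteq R$, where $j\ge1$, have bulk at most $t$, and let $P$ be their
union. Then one of these sets, $Y$, satisfies
$$
|P\cap(G\cup Y)|\le\left(1+\frac{\eps}{2}\right)\cdot|G|.
$$
\end{lemma}

\begin{proof}
Let $c$ be the point picked in this round, and let $K=B_R(c,t)\subseteq G$. Every $Y_i$
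has at most $|K|$ points. Indeed, if $y\in Y_i$, then $|Y_i|\le|B_R(y,t)|\le|K|$, by
Proposition~\ref{pr: balls}(3) and the choice of $c$.

If $K\cap P=\emptyset$, then any $Y=Y_i$ will do, because
$|P\cap(G\cup Y)|\le|G\setminus K|+|Y|\le|G|$.

Otherwise, choose $Y=Y_i$ that contains a point $z\in K$. It suffices to show that
$|Y\setminus G|\le\frac{\eps}{2}|G|$. There is nothing to prove unless some
$x\in Y\setminus G$ exists. In that case,
$$
\frac{8t}{\eps|G|}\;<\;\dist(c,x)\;\le\;2\dist(c,z)+2\dist(z,x)\;\le\;
\frac{2t}{|K|}+\frac{2t}{|Y|}\;\le\;\frac{4t}{|Y|}.
$$
The first inequality is Proposition~\ref{pr: balls}(2) for $G=B_R(c,16t/\eps)$. The
second is~\eqref{eq: triangle}. The third uses Proposition~\ref{pr: balls}(1) for $K$,
together with $\bulk(Y)\le t$. The last uses $|Y|\le|K|$. Since the first inequality is
strict, $t>0$, and dividing by $t$ gives $|Y|<\frac{\eps}{2}|G|$.
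\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: greedy}]
By Proposition~\ref{pr: balls}(1), the points of a cluster $G=B_R(c,16t/\eps)$ are within
distance $\frac{16t}{\eps|G|}$ of $c$. By~\eqref{eq: triangle}, they are within distance
$\frac{64t}{\eps|G|}$ of each other. This is the first assertion.

For the second assertion, we show by induction on $j$ that if $P\subseteq R$ is a union of
$j$ sets of bulk at most $t$, then $j$ rounds starting from $R$ cover at least
$|P|/(1+\frac{\eps}{2})$ points. This is trivial if $P=\emptyset$, and in particular if
$j=0$ or $R=\emptyset$. Otherwise, let $G$ be the cluster opened in the first of these
rounds, and let $Y$ be the set given by Lemma~\ref{lm: exchange}. Then
$P\setminus(G\cup Y)$ is contained in $R\setminus G$, and it is a union of $j-1$ sets of
bulk at most $t$. It has at least $|P|-(1+\frac{\eps}{2})|G|$ points. By induction, the
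other $j-1$ rounds cover at least $|P|/(1+\frac{\eps}{2})-|G|$ points of $R\setminus G$.
Adding the points of $G$ completes the induction. Now take $R=X$ and $j=k$.
\end{proof}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Procedure{Greedy}{$X,k,t,\eps$}
\State $R\gets X$, $\mathcal{C}\gets\emptyset$
\While{$|\mathcal{C}|<k$ and $R\ne\emptyset$}
\State $c\gets$ a point of $R$ that maximizes $|B_R(c,t)|$
\State $G\gets B_R(c,16t/\eps)$
\State $\mathcal{C}\gets\mathcal{C}\cup\{G\}$, $R\gets R\setminus G$
\EndWhile
\State \Return $\mathcal{C}$
\EndProcedure
\Statex
\Procedure{GreedyMinSum}{$X,k,n',\eps$}
\For{$t\in T$, in increasing order}
\State $\mathcal{C}\gets$ {\sc Greedy}$(X,k,t,\eps)$
\If{$\mathcal{C}$ covers at least $(1-\eps)n'$ points}
\State delete points from the clusters, one at a time, while more than $n'$ are covered
\State \Return $\mathcal{C}$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
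\caption{Greedy min-sum clustering}\label{fig: alg}
\end{algorithm}

\end{document}
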